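# Solving NP-complete uniquely extendible problems above the clustering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random instances of the uniquely extendible constraint satisfaction problem $(k,d)$-UE-CSP are solved by leaf removal up to the clustering threshold $\alpha_c(k)$, where a 2-core appears. We show that polynomial time does not stop there, even for NP-complete members of the family. Let $k=3$ and $d$ be sufficiently large, so that the constraints are uniformly random Latin squares, or let $d=4$ and $k\ge3$. A randomized polynomial time algorithm then finds a solution with high probability at every density $\alpha_c<\alpha\le\alpha_c+\delta$, for a small, non-explicit $\delta=\delta(k,d)>0$. It builds a system of parity equations inside the core and uses that system to restart the leaf removal. For $d=4$ and $k\to\infty$, a second algorithm reaches $(3/2-o(1))\,\alpha_c(k)$.

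## Introduction

A recurring idea in the statistical mechanics of optimization is that random instances become hard when their solutions split into frozen clusters. The standard exception is $k$-XORSAT, which Gaussian elimination solves at any density. That exception is usually attributed to the linearity of the constraints.

Uniquely extendible problems put this explanation to the test. They keep the property of $k$-XORSAT that produces its clusters: any $k-1$ variables of a clause determine the last one. But the variables take $d$ values, and the constraints need not be linear. For $k=3$ a constraint is a Latin square, and the problem is NP-complete for every $d\ge4$ [3]. Altarelli, Monasson and Zamponi [1, Ch. 4; 2] showed that poissonian DPLL heuristics fail on these problems above the clustering threshold $\alpha_c(k)$. Leaf removal succeeds below it, so $\alpha_c(k)$ is the natural candidate for the limit of all efficient algorithms.

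The main result of this paper is that $\alpha_c(k)$ is not that limit, both for $d=4$ and any $k\ge3$, and for $k=3$ and large $d$. In the second case the constraints are generic Latin squares, with no group structure to exploit.

The algorithm creates the linear structure it needs. Near $\alpha_c$, the variables of degree two in the core form long paths. A path transmits a permutation of the values, which can be programmed through the other variables of its clauses. A clause containing a $2\times2$ subsquare can act as an XOR gate. With these paths and gates we assemble a parity system having more unknowns than equations. It can compensate for arbitrary values of a few variables, and this is enough to restart the leaf removal.

The difficulty is that the clauses carrying the parity system cannot be removed, so they obstruct the process they are meant to start. The gain and the obstruction have the same order of magnitude, and we have to compare the constants.

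Section 1 states the results and reviews earlier work. Section 2 describes the algorithm. Section 3 shows that the parity system has enough solutions, and Section 4 shows that the leaf removal gets past it. Section 5 treats $d=4$ at large $k$, and Section 6 lists what remains open.

## 1. Problem definition and known results

### 1.1 The random ensembles

A *table* is a relation in $\mathbb Z_d^k$ such that any values of any $k-1$ coordinates extend to exactly one allowed tuple. A law $\pi$ on tables is *symmetric* if it is invariant under permuting the coordinates and under relabelling the values of any one coordinate.

A random formula has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent clauses. A clause has $k$ *slots*, filled by uniformly random distinct variables, and an independent table of law $\pi$. Random $(k,d)$-UE-CSP is the case of uniform $\pi$. Throughout, $k\ge3$, $d$, $\pi$ and $\alpha\le1$ are fixed, and "w.h.p." means with probability tending to 1 as $N\to\infty$.

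Fixing all but three coordinates of a table leaves a Latin square. An *intercalate* in this square consists of three pairs of distinct values $(x_0,x_1)$, $(y_0,y_1)$, $(z_0,z_1)$ such that all four triples $(x_i,y_j,z_{i\oplus j})$ are allowed. A table is *rich* if every Latin square obtained from it in this way has an intercalate.

### 1.2 Leaf removal and the core

Leaf removal repeatedly deletes a clause containing a variable that occurs nowhere else. What remains is the *core*. A solution of the core extends to the formula by reinserting the deleted clauses in reverse order. Set
$$\alpha_c(k)=\min_{x>0}\frac{x}{k(1-e^{-x})^{k-1}} .\tag{1}$$
The minimizer $\lambda_c$ is unique and satisfies $e^{\lambda_c}-1=(k-1)\lambda_c$. One has $\alpha_c(3)\simeq0.818$, and $\alpha_c(k)\sim\log k/k$ for large $k$.

We use the following standard facts [3, 4, 10, 11]. For $\alpha<\alpha_c$ the core is empty w.h.p. For $\alpha>\alpha_c$, let $\lambda$ be the largest root of $\lambda=k\alpha(1-e^{-\lambda})^{k-1}$, so that $\lambda\downarrow\lambda_c$ as $\alpha\downarrow\alpha_c$.

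- W.h.p. the core has $(\alpha(1-e^{-\lambda})^k+o(1))N$ clauses. Its degree distribution tends to the Poisson law of parameter $\lambda$ conditioned to be at least 2.
- Given its degrees, the core is a uniformly random partition of its slots into variables, conditioned on no clause repeating a variable.

The last condition has probability bounded away from zero, so we drop it when proving that a property of the core holds w.h.p. We also need a standard sparsity estimate.

**Lemma 1.** Let $0<\zeta\le1$ and $\sigma=(2e^3k^4)^{-1/\zeta}$. W.h.p. every set $S$ of at most $\sigma N$ clauses contains at least $(k-1-\zeta)|S|$ distinct variables.

*Proof.* Expose the slots of $r$ given clauses in turn. Each repeats an earlier variable with probability at most $kr/N$. The probability of at least $(1+\zeta)r$ repetitions is therefore at most $(ek^2r/N)^{(1+\zeta)r}$. Multiplying by $(eN/r)^r$ gives at most $[e^3k^4(r/N)^\zeta]^r$, whose sum over $1\le r\le\sigma N$ tends to zero. ∎

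### 1.3 Earlier work and statement of the results

Connamacher and Molloy [3] introduced UE-CSP and located the satisfiability threshold of $(3,4)$-UE-CSP at $0.9179\ldots$. They also report experiments indicating that instances become hard when the core appears. Clustering at $\alpha_c$ was proved for XORSAT in [4, 5], and for a class of uniquely extendible problems in [6]. Besides [1, 2], the failure of certain sequential local algorithms on XORSAT above $\alpha_c$ is proved in [7].

For the related locked problems, Zdeborová [8] posed the challenge of solving an NP-complete case in its clustered phase. The closest work to ours is that of Higuchi and Mézard [9], who decimate until the remaining constraints are linear and then apply Gaussian elimination. In numerical experiments they enter the clustered phase of some Boolean problems, such as 1-or-3-in-5, whose constraints are close to parity checks. To our knowledge, no polynomial time algorithm was known above $\alpha_c$ for random $(k,d)$-UE-CSP with any $d\ge4$.

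**Theorem 1.** There is an absolute constant $\eta>0$ with the following property. Let $k\ge3$, and suppose that either

- $d=4$ and $\pi$ is uniform, or
- $d\ge5$, $\pi$ is symmetric, and a table of law $\pi$ is rich with probability at least $1-\eta$.

Then there are $\delta>0$ and a randomized polynomial time algorithm that finds a solution w.h.p. for every fixed $\alpha\in(\alpha_c(k),\alpha_c(k)+\delta]$.

Every Latin square of order 4 is a relabelling of the table of $\mathbb Z_4$ or of $\mathbb Z_2^2$, so all tables are rich when $d=4$. McKay and Wanless [12] proved that a uniformly random Latin square of order $d$ has an intercalate with probability tending to 1 as $d\to\infty$. Hence:

**Corollary.** The conclusion of Theorem 1 holds for random $(3,d)$-UE-CSP for all sufficiently large $d$.

For $d=4$ and large $k$, the gain is a constant factor.

**Theorem 2.** Let $0<\kappa<1/2$ and $k\ge k_0(\kappa)$. A randomized polynomial time algorithm solves random $(k,4)$-UE-CSP w.h.p. for every fixed $\alpha\le(3/2-\kappa)\log k/k$.

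Reserving a flexible structure and using it last is the absorption method of Rödl, Ruciński and Szemerédi [14]. The graph of degree-two core variables is also central to [4]. Fixing most variables so that an underdetermined system becomes linear, as we do for Theorem 2, is familiar from cryptography [15].

## 2. A parity system inside the core

In Sections 2–4 we assume the hypotheses of Theorem 1, and degrees are counted in the core.

### 2.1 Programming a chain of clauses

In a *chain*, each clause has an entry slot, an exit slot and $k-2$ *side slots*. The exit of each clause holds the same variable as the entry of the next. Once the side values are fixed, the chain is a bijection from its first entry to its last exit. The chain is a *switch* if any ordered pair of distinct values can be mapped to any other such pair by a suitable choice of side values.

**Lemma 2.** Let the tables be independent with law $\pi$.

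(a) For some $B$, a chain of $B$ clauses is a switch with probability $q>0$.

(b) With positive probability, a chain of $d-1$ clauses can produce every exit value with its entry and side values all in $\{0,1\}$.

*Proof.* Take a table in the support of $\pi$; for $d=4$ take $x_1+\dots+x_k=0 \bmod 4$. The side values $(0,0,\dots,0)$ and $(1,0,\dots,0)$ give different bijections $f_0$ and $f_1$. Put $f=f_0^{-1}f_1$. By symmetry, for every conjugate $f'$ of $f$, the support contains a table in which these side values give the identity and $f'$.

The conjugates of $f$ generate a nontrivial normal subgroup of $S_d$. It contains $A_d$, since either $d\ge5$ or $f$ is a 4-cycle. Write every element of this subgroup as a word in the conjugates, and concatenate the words. The corresponding chain can realize every element of $A_d$, which is 2-transitive. This proves (a).

For (b), use in the $i$-th clause a conjugate sending $0$ to $i$. ∎

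Fix $\zeta=q/(8B)$ and the corresponding $\sigma$ of Lemma 1. A chain of $\ell$ clauses is *good* if it contains at least $8+2\zeta\ell$ disjoint switches. By the law of large numbers, this has probability tending to 1 as $\ell\to\infty$.

### 2.2 Definition of the algorithm

**Constants.** Define $\varphi,\varphi',g$ and $0<\gamma<\beta$ by
$$\varphi=0.864=\sqrt{1+\gamma}-\sqrt\gamma,\qquad \varphi'=0.233=\sqrt{1+\beta}-\sqrt\beta,\qquad g=\frac1{\varphi-\varphi'} .$$
The algorithm has a small parameter $\varepsilon>0$ and a large integer parameter $T$. Set
$$\tau=\frac{\varepsilon^2}{2(k-1)},\qquad \theta=\frac{g^2(k-2)}{\lambda_c(k-1)} .$$
We have $\theta<1$. Indeed $g^2<2.512$, while $\lambda_c>1.256$ for $k=3$, $\lambda_c>1.9$ for $k=4,5$, and $\lambda_c>2.6$ for $k\ge6$.

**Components and labels.** Join two core clauses when they share a variable of degree 2, and consider the connected *components*. A *port* is a slot whose variable has degree at least 3. The degree of a port is that of its variable.

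The algorithm draws independent labels. Each variable of degree 3 or 4 is *active* with probability $\theta$. Each port of degree at least 5 is labelled *stop*, *go*, or neither. The probabilities are chosen so that, under the limiting degree law at $\lambda=\lambda_c$, a random port is stop with probability $\gamma\tau$ and go with probability $(\beta-\gamma)\tau$.

A component is *eligible* if it is acyclic, has no stop port, and has at least one go port. This rule selects components with about $\varepsilon^{-2}$ clauses.

**Adapters.** Consider the components that are chains with the property in Lemma 2(b), whose last exit has degree 3 and whose other ports have degree 4. Each is declared an *adapter* independently with probability $\varepsilon^4$. Its last exit is its *outlet*, and its other ports are its *sockets*. An adapter has no go port, so it is not eligible.

**Skeletons.** Let $U_0$ consist of the active variables with exactly three slots in eligible components, and whose fourth slot, if there is one, is a socket. Those that have a socket are called *taps*. Obtain $U_{i+1}$ from $U_i$ by deleting every variable that meets an eligible component in which $U_i$ occupies only one port.

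Suppose that $U_T$ occupies at least two ports of an eligible component. These ports are its *terminals*, and the smallest subtree containing their clauses is its *skeleton*. A variable of degree 2 with both slots in the skeleton is *internal*. The slots of the skeleton that are neither terminals nor held by internal variables are its side slots.

A clause of the skeleton with at least three non-side slots is a *junction*. The junctions cut the skeleton into *wires*. These are chains, possibly empty, each end of which is a terminal or a slot of a junction. The skeleton is *good* if all its wires are good and each junction has a rich table and exactly three non-side slots.

**The parity system.** Let $U$ consist of the variables of $U_T$ whose three eligible slots are terminals of good skeletons. Define
$$K=\Big\{\chi\in\mathbb F_2^{U_0}:\ \chi\text{ vanishes outside }U\text{ and sums to }0\text{ over the terminals of each good skeleton}\Big\}.$$
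An adapter is *open* if all its sockets hold taps and, for each such tap $v$, some $\chi\in K$ equals 1 at $v$ and 0 at every other tap of the formula. Gaussian elimination decides this.

**Restricted leaf removal.** The clauses of skeletons and adapters are *reserved*. First erase the outlets of the open adapters. Then, while some unreserved clause has a slot that is the only unerased slot of its variable, remove that clause and erase its slots.

> **procedure** Solve
> 1. Reduce the formula to its core.
> 2. Draw the labels and compute the skeletons, $K$ and the open adapters.
> 3. Run the restricted leaf removal.
> 4. Program the wires of the good skeletons, and satisfy the remaining clauses outside good skeletons and open adapters.
> 5. Reinsert the clauses removed in step 3.
> 6. Use a vector of $K$ to satisfy the open adapters and the good skeletons.
> 7. Reinsert the clauses removed in step 1.

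### 2.3 Reconstruction of a solution

The next statement is deterministic, and its proof specifies steps 4–6.

**Proposition 3.** Suppose that the conclusion of Lemma 1 holds and that step 3 leaves at most $\sigma N$ clauses, reserved ones included. Then steps 4–7 produce a solution in polynomial time.

*Proof.* Start from the assignment $x=0$. We attach an ordered pair of values to each end of each wire in a good skeleton. At a terminal holding $v$, the pair is $(x_v,x_v+1)$. For each junction and each setting of its side values, fix an intercalate in advance. The intercalate for the current side values supplies the pairs at the three non-side slots.

*Step 4.* There are two kinds of task.

(a) Satisfy a remaining clause that lies in no good skeleton and no open adapter. The support of this task is the clause.

(b) Make a wire of a good skeleton map the pair at one end to the pair at the other. The support is the wire together with its adjacent junctions.

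Consider a nonempty set of tasks, and let $S$ be the union of their supports. Call a variable *private* if it occupies exactly one slot of $S$. We claim that some task (a) contains a private variable, or some task (b) contains a switch whose side variables are all private.

Suppose not. Give each slot of $S$ the weight $1/j$, where $j$ is the number of slots of its variable in $S$. The total weight is the number of variables of $S$.

- A clause of type (a) weighs at most $k/2<k-1-\zeta$.
- A wire of $\ell$ clauses weighs at most $(k-1)\ell+1-\frac12(8+2\zeta\ell)=(k-1-\zeta)\ell-3$.
- A junction weighs at most $(k-1-\zeta)+(1+\zeta)$, and there are at most two junctions per wire.

Since $2(1+\zeta)<3$, the total is less than $(k-1-\zeta)|S|$. This contradicts Lemma 1 and proves the claim.

The task given by the claim can be accomplished by resetting its private variables, whatever the other values are, without affecting the other tasks in the set. So we eliminate the tasks one at a time and perform them in reverse order. Variables in sockets of open adapters are never reset, because their other slots are terminals of good skeletons.

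*Step 5.* Reinsert the removed clauses in reverse order, satisfying each through the variable that allowed its removal. Among the clauses left by step 3, that variable can occur only in erased outlets. Hence no task is disturbed.

*Step 6.* For each open adapter, choose socket values in $\{0,1\}$ that produce the current value of its outlet. By openness, some $\chi\in K$ takes these values on the corresponding taps and vanishes on all other taps. Replace $x_v$ by $x_v+1$ whenever $\chi_v=1$. These variables occur only in terminals of good skeletons and sockets of open adapters. Each open adapter can now be satisfied by setting its variables of degree 2.

In a good skeleton, an even number of terminals have $\chi=1$. Pair them by paths and add the paths modulo 2. This assigns a bit to each wire, agreeing with $\chi$ at the terminals and with even sum at each junction. At both ends of each wire, use the member of the pair indexed by its bit. By task (b), these values extend along the wire. The intercalates satisfy the junctions.

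The core is now solved, and step 7 extends the solution to the formula. ∎

It remains to show that step 3 leaves few clauses.

## 3. Dimension of the parity system

### 3.1 The critical tree

As $N\to\infty$ and then $\alpha\downarrow\alpha_c$, the labelled core converges locally to a branching tree $\mathbb T$. In $\mathbb T$, the variable in a given slot has $j\ge1$ further slots with probability
$$p_j=\frac{\lambda_c^j}{j!\,(e^{\lambda_c}-1)} .\qquad\text{Thus}\quad p_1=\frac1{k-1},\qquad \frac{\theta p_2}{1-p_1}=\frac{g^2}{2(k-1)} .\tag{2}$$
The components of $\mathbb T$ are critical branching processes, hence almost surely finite.

For fixed $T$, membership in $U_T$, skeletons and goodness are therefore almost surely determined by finite neighbourhoods. The average over the core of a bounded quantity of this kind is w.h.p. close to its expectation on $\mathbb T$, provided $\alpha$ is close to $\alpha_c$. As $T\to\infty$, the sets $U_T$ stabilize on every finite part of $\mathbb T$ to a set $U_\infty$.

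We may thus compute on $\mathbb T$ with $T=\infty$. We say that a property of the core holds *eventually* if it holds w.h.p. for every sufficiently large $T$ and every sufficiently small $\alpha-\alpha_c>0$, where "small" may depend on $T$. Implicit constants below do not depend on $\varepsilon$.

Fix a port $e$, root its component at the clause of $e$, and mark each other port independently with probability $x$. Let $h(x)$ be the probability that some port is marked. Let $\rho(x)$ be the probability that a given downward slot is a marked port or leads to one within the component. The function $h$ is continuous and concave, $h(0)=0$, and
$$\rho=p_1h+(1-p_1)x,\qquad 1-h=(1-\rho)^{k-1}.\tag{3}$$
Expanding to second order gives
$$h(x\tau)\sim\varepsilon\sqrt x,\qquad \rho(x\tau)\sim\frac{\varepsilon\sqrt x}{k-1}\qquad\text{as }x\varepsilon^2\to0 .\tag{4}$$

### 3.2 Self-consistency equation

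Consider the largest solution on $\mathbb T$ of the following two rules.

- A port of degree 3 or 4 is *live* if its component is eligible and has another port that is fed.
- A port is *fed* if its variable is active and the other slots of that variable are two live ports and possibly one socket.

A port of an eligible component is occupied by $U_\infty$ exactly when it is both live and fed. Indeed, the eligible ports occupied by $U_\infty$ support one another under the two rules. Conversely, the variables of $U_0$ with three live slots never occupy just one port of an eligible component, so none is ever deleted. It follows that if a component has terminals, they are exactly its fed ports.

Given the shape of a component, its ports are fed independently. Being fed, being stop and being go are mutually exclusive. For a port of degree 3 or 4, being live is independent of being fed, since the two events concern disjoint parts of $\mathbb T$.

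Write $\varepsilon\mu$ for the probability that a port of degree 3 or 4 is live, and $t\tau$ for the probability that a port is fed. By (2), these are the largest solution of
$$t=g^2\mu^2(1+O(\varepsilon^4)),\qquad \varepsilon\mu=\big[h((\gamma+t)\tau)-h(\gamma\tau)\big]-\big[h((\beta+t)\tau)-h(\beta\tau)\big].\tag{5}$$

**Lemma 4.** As $\varepsilon\to0$, we have $t\to1$ and $\mu\to1/g$.

*Proof.* Eligibility has probability at most $h(\beta\tau)=O(\varepsilon)$, so the solutions of (5) are bounded. By (4), the equations converge uniformly on bounded sets to $\sqrt t=g\,m(t)$, where
$$m(t)=\big(\sqrt{\gamma+t}-\sqrt\gamma\big)-\big(\sqrt{\beta+t}-\sqrt\beta\big).$$
The choice of $g$ makes $t=1$ a root. It suffices to show that $m(t)/\sqrt t$ has negative derivative for all $t\ge1$.

Write $m(t)/\sqrt t=\varphi_t-\varphi'_t$, where $\varphi_t=\sqrt{1+\gamma/t}-\sqrt{\gamma/t}$ and $\varphi'_t$ is defined likewise with $\beta$. Its derivative with respect to $\log t$ is
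$$\tfrac12\big(\omega(\varphi_t)-\omega(\varphi_t')\big),\qquad \omega(x)=\frac{x(1-x^2)}{1+x^2}.$$
On $[0,1]$, the function $\omega$ increases up to $(\sqrt5-2)^{1/2}\simeq0.486$ and then decreases. Also $\omega(\varphi)<0.13<0.2<\omega(\varphi')$.

For $t\ge1$ we have $\varphi_t\ge\varphi$, so $\omega(\varphi_t)<\omega(\varphi')$. Since $\varphi'\le\varphi_t'<\varphi_t$, unimodality gives $\omega(\varphi'_t)>\omega(\varphi_t)$. ∎

### 3.3 Counting unknowns and equations

**Proposition 5.** For a suitable absolute constant $\eta$, there is $c_0>0$ such that, for all small $\varepsilon$, eventually $\dim K\ge c_0\varepsilon^3N$.

*Proof.* Let $e$ range over the ports of eligible components occupied by $U_T$, and let $J(e)$ be the number of such ports in the component of $e$. Each variable of $U_T$ occupies three of them, and each good skeleton imposes one equation. Therefore
$$\dim K\ \ge\ \sum_e\Big(\frac13-\frac1{J(e)}-\mathbb I[e\text{ is not a terminal of a good skeleton}]\Big).\tag{6}$$
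On $\mathbb T$ with $T=\infty$, a slot contributes to this sum with probability of order $\varepsilon^3$. We show that its conditional mean contribution is bounded away from zero.

*The number of terminals.* Given that $e$ contributes, $J-1$ counts the other fed ports. Keep each of them with probability $1-x$ and use the second formula of (5). This gives
$$\mathbb E\,x^{J-1}\longrightarrow1-\frac{m(1-x)}{m(1)}\qquad(\varepsilon\to0).$$
So $J$ converges in law to a finite random variable whose law does not depend on $k$, $d$ or $\pi$. A direct integration gives $\int_0^1(\sqrt{\gamma+x}-\sqrt\gamma)\,dx=(3\varphi+\varphi^3)/6$, and similarly for $\beta$. Hence
$$\mathbb E\frac1J\longrightarrow1-\frac{\int_0^1m}{m(1)}=\frac13-\Delta,\qquad \Delta=\frac{\varphi^2+\varphi\varphi'+\varphi'^2-1}{6}=\frac{0.002097}6>0 .$$
Choose $J_0$ so that the limiting probability of $J>J_0$ is less than $\Delta/4$. Set $\eta=\Delta/(4J_0)$.

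*The shape of the skeleton.* Fix a shape with $J\le J_0$ terminals and $W$ wires. Then $W\le2J-3$, with equality exactly when every junction has three non-side slots.

Fix also the wire lengths $\ell_1,\dots,\ell_W$. Each terminal other than $e$ costs a factor $O(\varepsilon^2)$ in probability. Each clause of a wire has $k-1$ choices of exit, and must have no fed port at or beyond its side slots. Up to a constant per wire, each such clause therefore costs
$$(k-1)p_1(1-\rho(t\tau))^{k-2}=1-\Omega(\varepsilon).$$
The probability that $e$ and the other fed ports span this shape with these lengths is $O(\varepsilon^{2J-2})(1-\Omega(\varepsilon))^{\sum\ell_i}$.

Summing over one length gives a factor $O(1/\varepsilon)$. The total is thus $O(\varepsilon^2)$ if $W<2J-3$, or if some length is restricted to be below a constant $\ell_0$. Since $e$ is live with probability of order $\varepsilon$, these cases have conditional probability $o(1)$.

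*The tables.* The tables of the skeleton are independent of its shape. Choose $\ell_0$ so that every chain of length at least $\ell_0$ fails to be good with probability at most $\Delta/(8J_0)$. There are fewer than $J_0$ junctions and fewer than $2J_0$ wires. Including the event $J>J_0$, the skeleton fails to be good with conditional probability at most $3\Delta/4+o(1)$.

The conditional mean contribution to (6) is therefore at least $\Delta/4-o(1)$. ∎

### 3.4 The number of open adapters

**Proposition 6.** For all small $\varepsilon$ there is $c_1>0$, independent of $T$ and $\alpha$, such that eventually at least $c_1N$ adapters are open.

*Proof.* Detach every tap from its socket, and condition on the resulting structure and on the set of detached sockets. This determines $U_0$ and $K$.

Reattach these sockets by any injection into $U_0$. The multiset of degrees, the components, the eligible components and the adapters do not depend on the injection. Neither does the probability of the labels, because variables of degrees 3 and 4 are active with the same probability. The true injection is therefore uniformly distributed.

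Put $c_2=c_0\varepsilon^3/2$. There are $O(\varepsilon^4N)\le c_2N$ taps. By Lemma 2(b) and local convergence, at least $c_3N$ adapters have taps in all their sockets, for some $c_3=c_3(\varepsilon)>0$. Each has $r=(k-2)(d-1)+1$ sockets. Divide these adapters into groups of $n=\lfloor N^{1/4}\rfloor$, ignoring the remainder.

Fix a group and reveal the injection on all sockets outside it. The subspace $K'\subset K$ vanishing on the revealed taps has dimension at least $c_2N$. Choose a set $I$ of at least $c_2N$ coordinates that are linearly independent as functionals on $K'$. None of them is a revealed tap.

Up to an error $o(1)$ in total variation, the $nr$ taps of the group are independent uniform samples from the unrevealed part of $U_0$. So, with probability $1-o(1)$, at least $c_2^rn/2$ adapters of the group have all their taps in $I$.

The span of $nr$ functionals contains at most $nr$ members of $I$. Hence the probability that some tap of the group lies both in $I$ and in the span of the other taps of the group is $O(n^2/N)=o(1)$. Outside this event, every adapter with all its taps in $I$ is open.

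By Markov's inequality, w.h.p. at least half of the groups contain at least $c_2^rn/2$ open adapters. Take $c_1=c_2^rc_3/5$. ∎

## 4. Leaf removal in the presence of the parity system

### 4.1 Reduction to independent outlets

Openness is not a local property. A second symmetry removes this difficulty.

Apply a uniformly random permutation to the outlets, exchanging the variables that hold them. These variables have degree 3 and lie outside $U_0$. The operation preserves the law of the labelled core, the reserved clauses, $K$, and the set of open adapters.

Adapters are never removed in step 3. An outlet affects that step only through the variable that holds it and whether it is erased. The number of clauses removed thus has the same law as if the erased outlets were a uniformly random set of the same size.

There are at most $N$ outlets. By Proposition 6, this random set can be coupled to contain, w.h.p., a set that includes each outlet independently with probability $c_1/2$. Erasing more outlets only helps. It is therefore enough to prove the following.

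**Proposition 7.** On $\mathbb T$ with $T=\infty$, erase each outlet independently with some positive probability. The probability that the restricted leaf removal removes the root clause in finitely many rounds tends to 1 as $\varepsilon\to0$, uniformly in the erasure probability.

Without reserved clauses, (2) and (4) show that a small density of erased ports is amplified by a factor of about $g>1$ or more. The skeletons may thus block a fraction up to
$$c=1-1/g=0.369$$
of the process. Sections 4.2 and 4.3 show that they block less. Section 4.4 treats densities of order one.

### 4.2 An inequality

**Lemma 8.** Let $y>0$ and $0\le z\le\min(y,1)$. Define
$$s=\sqrt{1+\gamma+y-z},\qquad \psi=s-\sqrt{\gamma+y},\qquad D=\varphi-\psi,\qquad L=\frac{\varphi^2-\psi^2}{2s}.$$
If $\sqrt z\le g(D-L)$, then $L<c\sqrt y$.

*Proof.* Put $a=\sqrt\gamma=(\varphi^{-1}-\varphi)/2=0.1467037\ldots$ and $b=\sqrt{1+\gamma}=a+\varphi$. The assumptions give $0<D\le\varphi$ and $\xi:=s-b\ge0$. Since $\sqrt{\gamma+y}=a+D+\xi$,
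$$y=(D+\xi)(D+\xi+2a),\qquad z=D(D+2a)-2\xi(\varphi-D),\qquad L=\frac{D(2\varphi-D)}{2(b+\xi)} .$$
At fixed $D$, the positive quantities $y$ and $D-L$ increase with $\xi$, while $z$ and $L$ do not increase.

If $D\le0.06$, comparison with $\xi=0$ gives $L^2/y\le\varphi^2D/(D+2a)<0.127<c^2$.

Otherwise write $D=0.17+X$ with $-0.11\le X\le0.694$. Evaluate the expressions above at $\xi_0=0.475(D-0.06)$:
$$s=1.062954+0.475X,$$
$$y=0.114605+1.088413X+2.175625X^2,\qquad z=0.006256+0.078607X+1.95X^2,$$
$$2sL=0.26486+1.388X-X^2,\qquad 2s(D-L)=0.096544+0.899407X+1.95X^2 .$$
With every coefficient correct to within $10^{-5}$, this yields
$$s^2\big(y-L^2/c^2\big)=0.00069-0.00447X+X^2\,(1.01846+7.53944X-1.34519X^2),$$
$$4s^2\big(z-g^2(D-L)^2\big)=0.00487-0.05563X+X^2\,(6.15882-0.86229X-7.79028X^2).$$
The two brackets are concave. Checking the endpoints shows that they exceed $0.17$ and $1.8$ respectively. The two polynomials are therefore at least
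$$0.00068-0.0045|X|+0.17X^2\qquad\text{and}\qquad0.0048-0.056|X|+1.8X^2 .$$
Both quadratics in $|X|$ have negative discriminant, so both are positive.

Positivity of the second polynomial and monotonicity show that the hypothesis fails for $\xi\le\xi_0$. Thus $\xi>\xi_0$. Positivity of the first and monotonicity then give $L^2<c^2y$. ∎

### 4.3 Crossing the scale of the skeletons

Let $e$ be a port of degree 3, and root its component at the clause of $e$. Define the *zone* of $e$ as follows.

- If the component is an adapter, the zone is empty.
- If it is eligible and has at least two fed ports other than $e$, delete the last common ancestor of the clauses of all these ports, together with its descendants. The zone is what remains.
- Otherwise the zone is the whole component.

Consider the smallest solution of these two rules.

- A port of degree 3 is *white* if it is an erased outlet, or if its zone contains another port that is lit.
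- A port is *lit* if its variable is active, has degree 3, and has both other slots white.

We claim that a white port $e$ whose variable is not in $U_\infty$ is erased in finitely many rounds. The proof is by induction on the derivation of whiteness. The terminals of the component are fed ports other than $e$, so the zone contains no reserved clause. In particular, the variable of a lit port in the zone is not in $U_\infty$. By induction its other two slots are erased, and its clause is then removed. The removal spreads through variables of degree 2 to the whole zone, including the clause of $e$.

**Lemma 9.** There is $w_0>0$ such that, for all small $\varepsilon$ and every positive erasure probability, a port of degree 3 is white with probability at least $w_0$.

*Proof.* Write $\varepsilon w>0$ for this probability, and $\varepsilon\nu$ for the probability of being both white and live. By (2), a port is lit with probability $y\tau$, and is both lit and fed with probability $z\tau$, where
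$$y=g^2w^2,\qquad z=g^2\nu^2\le\min(y,t).$$
Suppose that $\varepsilon w\to0$ along a sequence with $\varepsilon\to0$. Passing to a subsequence, there are three cases. In each, "port" means a port other than $e$ in the component of $e$.

*Case $y\to0$.* If there are both a stop port and a lit port, then $e$ is white. By concavity,
$$\varepsilon w\ge h(y\tau)+h(\gamma\tau)-h((\gamma+y)\tau)\ge h(y\tau)-\frac y\gamma h(\gamma\tau).$$
By (4), $\sqrt y/g\ge(1-o(1))\sqrt y-O(y)$. This is impossible because $g>1$ and $y>0$.

*Case $y\to\infty$.* A component containing $e$ and a lit port has two ports of degree 3, so it is not an adapter. Hence $\varepsilon w\ge h(y\tau)-h(\beta\tau)$. Since $y\varepsilon^2\to0$, this gives $\sqrt y/g\ge(1-o(1))\sqrt y-O(1)$, which is again impossible.

*Case $y$ tends to a positive finite limit.* We may assume that $z$ converges too, and we use the notation of Lemma 8 for the limits. Recall that $t\to1$.

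Let $E_1$ be the event that there is no stop port, there are at least two fed ports, and every lit port lies at or below their last common ancestor. Let $E_2\subset E_1$ require in addition that there is no lit port at all.

Decompose both events along the path from $e$ to that ancestor. Each clause strictly above the ancestor has one slot continuing the path. Its other $k-2$ downward slots must have no stop, fed or lit port at or beyond them. Summing over the length of the path gives the factor
$$\sum_{i\ge0}\Big[(k-1)p_1\big(1-\rho((\gamma+t+y-z)\tau)\big)^{k-2}\Big]^i\sim\frac{k-1}{(k-2)\,\varepsilon s}.$$

For $E_1$, the ancestor has no stop port at or below it, and at least two of its downward slots are fed ports or lead to fed ports. This has probability
$$\binom{k-1}2\big[\rho((\gamma+t)\tau)-\rho(\gamma\tau)\big]^2+O(\varepsilon^3).$$
For $E_2$, the bracket is replaced by $\rho((\gamma+t+y-z)\tau)-\rho((\gamma+y)\tau)$. By (4),
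$$\frac{\mathbb P[E_1]}\varepsilon\to\frac{\varphi^2}{2s},\qquad \frac{\mathbb P[E_2]}\varepsilon\to\frac{\psi^2}{2s},\qquad \frac{\mathbb P[E_1\setminus E_2]}\varepsilon\to L .$$

If there is a lit port and $e$ is not white, then $E_1\setminus E_2$ holds. In the limit this gives $\sqrt y/g\ge\sqrt y-L$, that is,
$$L\ge c\sqrt y.\tag{7}$$

Let $E_3$ be the event that there are no stop ports, at least one fed port, and at least one lit port. By inclusion and exclusion,
$$\mathbb P[E_3]/\varepsilon\to\sqrt{\gamma+1}+\sqrt{\gamma+y}-\sqrt\gamma-s=D.$$
The event $E_3$ contains both $E_1\setminus E_2$ and the event that $e$ is white and live, and these two are disjoint. Hence, in the limit, $\sqrt z\le g(D-L)$. Lemma 8 now contradicts (7). ∎

### 4.4 Completion of the leaf removal

*Proof of Proposition 7.* Call a component *ordinary* if it is neither eligible nor an adapter. Consider the smallest solution of these rules.

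- A port is *clear* if it is white, or if its component is ordinary and has another port that is free.
- A port is *free* if all the other slots of its variable are clear.

An ordinary component contains no reserved clause and no variable of $U_0$. The induction of Section 4.3 therefore shows that an ordinary component with a free port is removed entirely.

Let $Y$ be the probability that a port is free. Lit ports are free, so Lemma 9 bounds $Y$ away from zero. The component of a port of any given degree is ordinary with probability $1-O(\varepsilon)$. Thus
$$(1-p_1)Y\ge\sum_{j\ge2}p_j\big(h(Y)-O(\varepsilon)\big)_+^{\,j}.$$
Let $Y_*$ be a limit point of $Y$ as $\varepsilon\to0$, and set $v=h(Y_*)>0$. By (3),
$$1-v\le\Big(1-\sum_{j\ge1}p_jv^j\Big)^{k-1}=\left(\frac{1-e^{-\lambda_c(1-v)}}{1-e^{-\lambda_c}}\right)^{k-1}.$$
If $v<1$, this says that $\lambda_c(1-v)$ is a second minimizer in (1), which is impossible. So $v=1$, and (3) gives $Y_*=1$.

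The component of the root clause is finite and has at least one port. As $\varepsilon\to0$, with probability tending to 1 it is ordinary and that port is free. ∎

*Proof of Theorem 1.* The constant $\eta$ was fixed in Proposition 5, and $\zeta,\sigma$ in Section 2.1. Choose the remaining parameters in the following order.

1. Take $\varepsilon$ so small that Propositions 5 and 6 apply and the failure probability in Proposition 7 is less than $\sigma/4$. This fixes $c_1$.
2. With erasure probability $c_1/2$, take a finite number of rounds after which the root clause survives with probability less than $\sigma/3$.
3. Take $T$ large enough for Proposition 6, and so large that this probability is less than $\sigma/2$ when $U_T$ replaces $U_\infty$.
4. Take $\delta$ small enough for Proposition 6, and for local convergence to transfer the last estimate to the core with error less than $\sigma/4$.

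By Section 4.1, for $\alpha_c<\alpha\le\alpha_c+\delta$ the restricted leaf removal w.h.p. leaves at most $\sigma N$ clauses. Lemma 1 and Proposition 3 complete the proof. ∎

## 5. Four values and large $k$

Identify the four values with $\mathbb F_2^2$. A table is *semilinear* if there are nonzero linear forms $l_1,\dots,l_k$ such that $\sum_il_i(x_i)$ is constant on the allowed tuples.

Suppose that the bits $l_i(x_i)$ have been chosen with the correct sum. Each variable then has two possible values left, and the table restricts to a uniquely extendible Boolean constraint. Such a constraint is a parity equation in all $k$ remaining bits. A semilinear clause can thus be satisfied by solving two linear equations in succession.

Potapov and Krotov [13] proved that, with $n=k-1\ge5$, the number of tables lies between $3^{k}2^{2^n+1}$ and $(3^{k}+1)2^{2^n+1}$. They also proved that exactly $3^{k}2^{2^n+1}-8\cdot6^n$ tables are semilinear. So a uniform table is semilinear with probability at least $1-2\cdot3^{-k}$.

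*Proof of Theorem 2.* By adding random clauses, we may assume that the mean degree is $\Lambda=k\alpha=(3/2-\kappa)\log k$.

For each semilinear clause, choose uniformly a valid tuple of forms, and call $l_i$ the *colour* of its $i$-th slot. Colour the slots of the other clauses at random. By symmetry, all slots have independent uniform colours among the three nonzero forms. A variable is *pure* if all its slots have the same colour. For large $k$, the following three properties hold w.h.p.

(i) *Every set $S$ of at most $k^{-5}N$ clauses contains at least $(k-2)|S|$ variables.* This is Lemma 1 with $\zeta=1$.

(ii) *The set $S_0$ of clauses that are not semilinear, or have fewer than seven pure variables, has size at most $k^{-7}N$.* Indeed, in the local limit the $k$ variables of a clause are pure independently, each with probability $e^{-2\Lambda/3}=k^{-1+2\kappa/3}$. Fewer than seven are pure with probability $\exp(-\Omega(k^{2\kappa/3}))$.

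(iii) *For every set $S$ of at least $k^{-5}N$ clauses, at least $|S|$ pure variables occur an odd number of times in $S$.*

To prove (iii), allow repeated variables within clauses, which costs a constant factor in probability. For fixed $S$, replace the numbers of slots inside and outside $S$ by independent Poisson variables with the same means, at the cost of a factor $O(N)$. The variables are now independent. Each is pure and has an odd number of slots in $S$ with probability
$$\big(\tfrac32+o(1)\big)\,e^{-2\Lambda/3}\big(1-e^{-2k|S|/(3N)}\big).$$
Since $k|S|/N\le\Lambda$, the expected number of such variables is at least $k^{\kappa/2}|S|$ for large $k$. By Chernoff's bound, the failure probability is $O(N)\exp(-k^{\kappa/2}|S|/8)$. There are at most $(ek^5)^{|S|}$ sets of each size, so (iii) follows.

Starting from $S_0$, repeatedly add a clause that shares at least three variables with the current set. After $j$ additions, the set contains at most $k|S_0|+(k-3)j$ variables. By (i), the process stops with $j\le2|S_0|$. The final set $S_1$ therefore contains at most $3k^{-6}N<k^{-5}N$ variables.

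By (i) and $k-2>k/2$, every nonempty subset of $S_1$ has a variable occurring exactly once. Solve $S_1$ by leaf removal, and give arbitrary values to all the other variables that are not pure. Every clause outside $S_1$ is semilinear and retains at least five unassigned variables, all pure.

Let $A$ be the incidence matrix over $\mathbb F_2$ between these clauses and the unassigned variables. We claim that its rows are independent. Suppose that the rows of a nonempty set $S$ sum to zero.

- If $|S|\le k^{-5}N$, every unassigned variable of $S$ occurs at least twice in $S$. So $S$ contains at most $(k-5/2)|S|$ variables, contradicting (i).
- If $|S|>k^{-5}N$, property (iii) gives a pure variable outside $S_1$ that occurs an odd number of times in $S$, again a contradiction.

Each unassigned variable is read through the same linear form by all its clauses. First solve a system with matrix $A$ for the values of these forms. The clauses then become parity equations in the remaining bits, with the same matrix $A$. Solving this second system satisfies the formula. ∎

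## 6. Conclusions and perspectives

The clustering threshold is not the limit of polynomial time for random $(k,4)$-UE-CSP, nor for random $(3,d)$-UE-CSP with large $d$. This is consistent with the bounds of [1, 2, 7], since our algorithms use Gaussian elimination and lie outside the classes studied there. It shows that making the constraints nonlinear, or even generic, need not remove the advantage of linear algebra over those heuristics.

The results have two main limitations. First, the constant $\delta$ in Theorem 1 comes from limiting arguments and is presumably very small. We say nothing about densities near the satisfiability threshold, and we do not know whether the factor $3/2$ in Theorem 2 can be improved.

Second, for uniform tables we have checked the hypotheses of Theorem 1 only for $d=4$, and for $k=3$ with $d$ large. The other cases with $d\ge5$ remain open. Ensembles of Latin squares with no proper subsquares and no group structure offer no XOR gate to our construction. They are natural candidates for problems that do become hard exactly at $\alpha_c$.
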